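# Stability Requires Universality in Multi-Agent Q-Learning with Monotonic Mixing Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

QMIX combines individual value functions through a mixing network with nonnegative weights. Wang et al. observed that QMIX diverges on a two-state task, and that the divergence disappears when its ELU activation is replaced by tanh. In this paper, we ask which mixing networks keep fitted Q-iteration bounded in every environment. We answer the question for every depth and every continuous nondecreasing activation, at unrestricted width. An architecture is stable if and only if it approximates all monotonic joint value functions. This happens exactly when it has at least two hidden layers and its activation satisfies an explicit two-sided flattening condition. Every other architecture diverges on some two-state task with uniform data. We also compute the failures of the standard architectures. Convex mixers of any size reproduce the divergent updates of linear value factorization, and ELU mixers can be strictly less stable than linear factorization. The tanh repair works for three agents with binary actions and fails for four.

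## 1 Introduction

Value factorization makes cooperative multi-agent Q-learning tractable by building the joint value $Q_{\text{tot}}$ from individual utilities $Q_i$. VDN [2] adds the utilities. QMIX [3] passes them through a network with nonnegative weights, which by default has one hidden layer of ELU units.

Wang et al. [1] analyzed value factorization through fitted Q-iteration (FQI). They proved that FQI with linear value factorization (FQI-LVF) diverges on a two-state task when $\gamma>4/5$. Their last appendix reports that QMIX diverges on the same task with ELU but not with tanh, and hypothesizes that the linear piece of ELU is responsible.

The usual theoretical model of QMIX cannot explain this experiment. That model replaces the network by the class of all monotonic functions [4], and FQI with this class is always bounded (Proposition 1). We therefore keep the network in the model and ask: *which depths and activations rule out divergence?*

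Our contributions are as follows.

1. We reduce the stability of a mixing architecture to closure under the truncation $f\mapsto\min(f,c)$.
2. We explain the experiment of [1]. Every convex activation diverges on their task, whether or not it has a linear piece. With $n$ agents, ELU mixers can diverge at discounts of order $1/n$, although FQI-LVF converges whenever $\gamma<1/\sqrt{n+1}$.
3. We show that the one-hidden-layer tanh mixer diverges on a four-agent task when $\gamma\ge 44/53$.
4. As our main result (Theorem 4), we classify the stable architectures and show that they are exactly the universal ones.

## 2 Related Work

Gordon [7] proved that fitted value iteration converges for averagers and can fail for approximators that exaggerate differences between targets. In the multi-agent setting, [1] treats the linear class and the complete Individual-Global-Max class. Rashid et al. [4] study projection onto all monotonic functions and show that the resulting operator is not a contraction. Divergence of actual mixers is reported in [1, 5, 6]. Lee et al. [6] relate it to the mixer's Jacobian through a linearization. None of these works determines which architectures diverge.

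The expressiveness of nonnegative-weight networks has its own literature [9, 10]. The closest universality theorem is due to Sartor et al. [11], who show that three hidden layers suffice when the activations saturate on alternating sides. On the negative side, Bakaev et al. [12] show that monotone ReLU networks have isotonic gradients and cannot approximate the maximum. Bilmes and Bai [13] prove a depth hierarchy for concave activations.

Limited expressiveness does not by itself imply divergence, since state aggregation is both inexpressive and stable. Our main theorem shows that for mixing networks it does. It also gives a necessary and sufficient condition for universality when the utilities are learned.

## 3 Notations and Preliminaries

### 3.1 Multi-Agent Markov Decision Process (MMDP)

An MMDP has $n$ agents, a finite state space $\mathcal S$, a finite individual action space $\mathcal A$, transitions $P$, a shared reward with $|r|\le R_{\max}$, and a discount $\gamma\in[0,1)$. All agents observe the state. We write $\mathbf A=\mathcal A^n$ and denote the optimal value function by $V^*$. The training data at state $s$ follow a fixed distribution $\mu_s$ with full support on $\mathbf A$.

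### 3.2 Monotonic Mixing Networks

An *activation* is a continuous, nondecreasing, nonconstant function $\sigma:\mathbb R\to\mathbb R$. Given utilities $Q_i:\mathcal A\to\mathbb R$, define

$$
N_0(Q)=\Big\{b+\sum_i w_iQ_i(a_i)\Big\},\qquad
N_\ell(Q)=\Big\{b+\sum_k w_k\,\sigma(h_k):\ h_k\in N_{\ell-1}(Q)\Big\},
$$

where the sums are finite, $b\in\mathbb R$, and all weights are nonnegative. The architecture $(\sigma,L)$ with $L\ge1$ hidden layers has the function class

$$
\mathcal F_{\sigma,L}=\overline{\textstyle\bigcup_Q N_L(Q)}\subset\mathbb R^{\mathbf A}.
$$

The width is unrestricted unless stated otherwise. The class of a given finite width is defined by the corresponding closure.

Throughout, "increasing" means nondecreasing in every coordinate. The closed class $\mathcal F^{\text{mon}}$ consists of the functions that are increasing for some choice of a total order on each agent's actions. It contains every $\mathcal F_{\sigma,L}$.

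For $\mathcal A=\{0,1\}$, we write joint actions as $x\in\{0,1\}^n$ and let $C_\ell^n$ be the closure of $N_\ell(Q)$ with $Q_i(x_i)=x_i$. This is a closed convex cone. We write $\Pi$ for the Euclidean projection onto $C_L^n$.

## 4 Fitted Q-Iteration with Mixing Networks

**Definition 1 (FQI-MIX).** Given a closed class $\mathcal F\subset\mathbb R^{\mathbf A}$, FQI sets $V^{(t)}(s)=\max_{\mathbf a}Q_{\text{tot}}^{(t)}(s,\mathbf a)$ and updates

$$
Q_{\text{tot}}^{(t+1)}(s,\cdot)\in\operatorname*{arg\,min}_{f\in\mathcal F}\ \mathbb E_{\mathbf a\sim\mu_s}\Big(r(s,\mathbf a)+\gamma\,\mathbb E_{s'\sim P(\cdot|s,\mathbf a)}V^{(t)}(s')-f(\mathbf a)\Big)^2 .
$$

We call any minimizer a *fit* of the target. FQI-MIX is the case $\mathcal F=\mathcal F_{\sigma,L}$, and FQI-LVF is the case of additive functions.

An architecture is *stable* if $\sup_t\|V^{(t)}\|_\infty<\infty$ for every MMDP, data distribution, initialization and choice of fits. All our divergence results hold for every choice of fits. Proofs are deferred to the Appendix.

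A class is *closed under truncation* if it contains $\min(f,c)$ for each of its members $f$ and each $c\in\mathbb R$.

**Proposition 1.** *Let $\mathcal F$ be closed, contain $0$, and be closed under adding constants and under truncation. Then*

$$
\|V^{(t+1)}\|_\infty\le R_{\max}+\gamma\|V^{(t)}\|_\infty\qquad\text{and}\qquad\limsup_t V^{(t)}\le V^*.
$$

*In particular, this holds for $\mathcal F^{\text{mon}}$.*

For the converse we use the *survival task* of a function $\rho:\{0,1\}^n\to[0,1]$. It has a live state $s$ and an absorbing state $\bot$ with zero reward. At $s$, the joint action $x$ earns $\rho(x)$. The process then stays at $s$ with probability $\rho(x)$ and otherwise moves to $\bot$.

**Proposition 2.** *Let the actions be binary and the data uniform.*

*(a) Suppose $\rho$ is increasing and $\gamma\max\Pi\rho\ge1$. On the survival task, FQI-MIX has $V^{(t)}(s)\to\infty$ from every initialization. The same holds at any finite width whose class contains $\Pi\rho$.*

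*(b) If $C_L^n$ is not closed under truncation, then some increasing $\rho$ has $\max\Pi\rho>1$.*

**Remark on Assumptions.** As in [1, 4], regression is exact and uses expected targets. The parameters may differ between states, which idealizes the hypernetworks of QMIX. Taking closures ensures that fits exist. Stability means boundedness and does not assert convergence or optimality.

**Relation to Prior Work.** It is classical that isotonic regression stays within the range of its data. The short argument for Proposition 2(b) parallels the invariance criteria for closed convex sets in semigroup theory [15].

## 5 Multi-Agent Q-Learning with ELU and Tanh Mixers

### 5.1 Divergence of Convex Mixers

The task of [1] has two agents with binary actions. State $s_1$ is absorbing with zero reward. At $s_2$, action $11$ earns $1$ and the other actions earn $0$. Action $00$ leads to $s_1$ and the others stay at $s_2$. Let $D_t=V^{(t)}(s_2)-V^{(t)}(s_1)$.

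**Theorem 1.** *Consider this task with uniform data, a convex activation and any depth.*

*(a) Whenever $\gamma D_t\ge1$, the update of FQI-MIX equals that of FQI-LVF, and $D_{t+1}=\frac34+\frac54\gamma D_t$. This also holds at every finite width.*

*(b) If $\gamma\ge4/5$, FQI-MIX diverges from every initialization.*

A convex mixer represents only supermodular functions, in which the agents' preferred actions are complements. In this task either agent alone can keep the team alive. Once survival is valuable, the actions are substitutes, and the best supermodular fit is additive. The theorem applies to softplus and the exponential, so no linear piece is needed.

On other tasks the extra expressiveness is harmful.

**Theorem 2.** *Let $\sigma$ be ELU, ReLU or softplus, at any depth, with binary actions and uniform data.*

*(a) For $n=3$, FQI-LVF is bounded in every MMDP with $\gamma<4/5$. FQI-MIX diverges on a survival task for every $\gamma\ge8/11$.*

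*(b) For $n=10m-1$ with $m\ge3$, FQI-LVF converges in every MMDP with $\gamma<1/\sqrt{n+1}$. FQI-MIX diverges on a survival task for every $\gamma\ge25/(n+1)$.*

### 5.2 Limits of the Tanh Repair

**Theorem 3.** *Let $\sigma$ be bounded, $L=1$, and the actions binary.*

*(a) For $n\le3$, FQI-MIX is bounded for every MMDP and data distribution.*

*(b) For $n=4$ and uniform data, FQI-MIX diverges from every initialization on the survival task of $\rho=x_1x_2\vee x_3x_4$ whenever $\gamma\ge44/53$. This also holds at every width of at least $8$.*

The task in (b) is deterministic: the team survives when either of two pairs cooperates. Part (a) and Theorem 1 account for both observations in [1]. Part (a) includes hard-tanh, so a linear piece is also insufficient for divergence on their task.

## 6 Multi-Agent Q-Learning with General Mixers

### 6.1 Classification of Stable Architectures

**Definition 2 (Flattening).** An activation *flattens rightward* if for every $\delta>0$ there are $z\in\mathbb R$ and $\Delta>0$ with

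$$
\sigma(z+\Delta)-\sigma(z)<\delta\,\big(\sigma(z)-\sigma(z-\Delta)\big).
$$

It *flattens leftward* if the same holds with the two increments exchanged.

**Theorem 4.** *For every activation $\sigma$ and every $L\ge1$, the following are equivalent.*

1. *The architecture $(\sigma,L)$ is stable.*
2. *$\mathcal F_{\sigma,L}=\mathcal F^{\text{mon}}$ for all $n$ and $\mathcal A$.*
3. *$L\ge2$, and $\sigma$ flattens both rightward and leftward.*

*If these conditions fail, FQI-MIX diverges from every initialization on some survival task with uniform data and $\gamma<1$.*

An activation that is bounded above flattens rightward, and one that is bounded below flattens leftward. Boundedness is not necessary, as $\sinh$ shows.

| Activation | Flattening | Stable depths |
|---|---|---|
| tanh, sigmoid, ReLU6, sinh | both sides | $L\ge2$ |
| ELU, ReLU, softplus, exp | leftward only | none |
| $\min(z,0)$, $-\mathrm{ELU}(-z)$ | rightward only | none |
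| leaky ReLU, $\tanh z+0.01z$ | neither side | none |

The difficult case is an activation that flattens only rightward. Such an activation may implement a truncation using one more layer, so we must show that no finite depth absorbs this cost. The key step is Lemma 6. If the class were closed under truncation, then a sum of arbitrarily many copies of an extreme non-Boolean network could be approximated by a *single unit* of the last layer. For concave activations this makes the last layer redundant. For the others it contradicts a growth bound on $\sigma$.

**Relation to Prior Work.** Our universality proof uses the level-set construction of [10, 11]. Choosing the utilities saves one layer, and Lemma 4 replaces saturation by flattening. Passing from an indecomposable function to a single unit also appears in [12], and nested truncations appear in [13]. Those works concern ReLU and concave activations, respectively.

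### 6.2 Stability from a Fitted Cap

One operation outside the architecture avoids the need for universality.

**Corollary 1.** *Take VDN, or a mixer of any activation, depth and width. Replace its output $f$ by $\min(f,c)$, where $c$ is fitted at each state. FQI with the closure of this class is stable and satisfies $\limsup_tV^{(t)}\le V^*$.*

Indeed, this class satisfies the hypotheses of Proposition 1. The capped output is still increasing in the utilities, so individually greedy actions still maximize it. Unlike the usual restriction to a known value range [8], the cap requires no bound on the rewards.

## 7 Conclusion

This paper determines which monotonic mixing architectures of unrestricted width keep fitted Q-iteration bounded. The default QMIX mixer fails for two independent reasons: its activation is convex, and it has one hidden layer. Two questions remain open.

**Finite Width.** Theorems 1(a) and 3(b) and Corollary 1 apply at practical widths. The universality construction can be very wide, and we do not classify stability at a prescribed width.

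**Gradient-Based Training.** Our results concern exact regression on fixed data, and we have run no experiments. It remains to determine how much of the classification survives incomplete optimization and on-policy data collection.

## A Omitted Proofs in Section 4

### A.1 Basic Properties

The cones $C_\ell^n$ consist of increasing functions and contain all constants. By continuity, $h\in C_\ell^n$ implies $\sigma(h)\in C_{\ell+1}^n$. By induction on $\ell$, they are preserved by *substitutions*, which replace each variable by $0$, by $1$, or by a variable of another cube.

A utility on $\{0,1\}$ is a nondecreasing affine function of $x_i$ or of $1-x_i$. Hence, for binary actions, $\mathcal F_{\sigma,L}$ consists of the *flips* of members of $C_L^n$, obtained by replacing some variables $x_i$ by $1-x_i$.

We use two standard facts. First, $g=\Pi y$ if and only if

$$
g\in C_L^n,\qquad\langle y-g,g\rangle=0,\qquad\langle y-g,f\rangle\le0\quad\text{for all }f\in C_L^n. \tag{1}
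$$

Second, in a class closed under adding constants, a fit $f$ of $y$ has the same mean as $y$. Thus

$$
\max f\ge\mathbb E\,y\ge\min y. \tag{2}
$$

**Lemma 1.** $N_\ell(Q)\subset\overline{N_{\ell+1}(Q)}$.

*Proof.* The function $\bar\sigma(z)=\int_0^1\sigma(z+v)\,dv$ is a locally uniform limit of positive combinations of translates of $\sigma$. Its derivative $\sigma(z+1)-\sigma(z)$ is positive at some $z_0$. Then $\big(\bar\sigma(z_0+\varepsilon h)-\bar\sigma(z_0)\big)/\big(\varepsilon\bar\sigma'(z_0)\big)\to h$ as $\varepsilon\downarrow0$. ∎

**Lemma 2.** *Let the actions be binary, the data uniform, and $y$ increasing. Then $\Pi y$ is a fit of $y$ in $\mathcal F_{\sigma,L}$, and every fit is a flip of $\Pi y$.*

*Proof.* Let $g$ be a flip of $f\in C_L^n$. Undoing the flip of coordinate $i$ preserves the norm and changes $\langle y,g\rangle$ by

$$
\sum_{x_{-i}}\big(y(1,x_{-i})-y(0,x_{-i})\big)\big(g(0,x_{-i})-g(1,x_{-i})\big)\ge0 .
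$$

Undoing all flips gives $\|y-g\|\ge\|y-f\|\ge\|y-\Pi y\|$. The last inequality is strict unless $f=\Pi y$. ∎

### A.2 Proof of Proposition 1

Let $f$ be a fit of $y$. If $\max f>\max y$, then $\min(f,\max y)$ has strictly smaller error, because the data have full support. Together with (2), this gives $\min y\le\max f\le\max y$, which proves the norm bound. It also gives $V^{(t+1)}\le\mathcal TV^{(t)}$ for the Bellman optimality operator $\mathcal T$. By monotonicity, $V^{(t)}\le\mathcal T^tV^{(0)}\to V^*$. ∎

### A.3 Proof of Proposition 2

(a) By Lemma 2, every fit of $\rho$ has maximum $\Lambda=\max\Pi\rho$. This remains true in a subclass containing $\Pi\rho$. All the classes involved are invariant under $f\mapsto b+wf$ for $w\ge0$.

The target at $\bot$ is constant, so $V^{(t)}(\bot)=\gamma^tV^{(0)}(\bot)$. Put $z_t=1+\gamma\big(V^{(t)}(s)-V^{(t)}(\bot)\big)$. The target at $s$ is $\gamma V^{(t)}(\bot)+z_t\rho$. If $z_t\ge0$, then $z_{t+1}=1+\gamma\Lambda z_t$. If $z_t<0$, then (2) gives $z_{t+1}\ge1+\gamma z_t$. In both cases $z_{t+1}\ge z_t+1$, so $V^{(t)}(s)\to\infty$.

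(b) Let $f\in C_L^n$ and $y=\min(f,c)\notin C_L^n$. Then $y$ is increasing and nonconstant, with maximum $c$. Suppose that $g=\Pi y$ satisfies $g\le c$. The function $f-y$ is nonnegative and is supported where $y=c\ge g$. Hence

$$
\langle y-g,f-g\rangle=\|y-g\|^2+\langle y-g,f-y\rangle>0,
$$

contrary to (1). So $\max\Pi y>c$, and we take $\rho=(y-\min y)/(c-\min y)$. ∎

## B Omitted Proofs in Section 5

A function is *supermodular* if $f(x\vee x')+f(x\wedge x')\ge f(x)+f(x')$ for all $x,x'$, and *submodular* if the reverse inequality holds. The next lemma is a standard composition rule [13, 14].

**Lemma 3.** *If $\sigma$ is convex, all members of $C_\ell^n$ are supermodular. If $\sigma$ is concave, they are submodular.*

*Proof.* Affine functions have both properties, and positive sums and limits preserve each. Let $h$ be increasing and supermodular, and put $\Delta=h(x)-h(x\wedge x')\ge0$. Then $h(x\vee x')\ge h(x')+\Delta$ and $h(x')\ge h(x\wedge x')$. For convex $\sigma$,

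$$
\sigma(h(x\vee x'))-\sigma(h(x'))\ge\sigma(h(x')+\Delta)-\sigma(h(x'))\ge\sigma(h(x))-\sigma(h(x\wedge x')).
$$

Both inequalities reverse for submodular $h$ and concave $\sigma$. ∎

Below, $\chi_i=2x_i-1$ and $|x|=\sum_ix_i$. Under uniform data, the additive fit of $y$ is $\mathbb Ey+\sum_i\mathbb E[y\chi_i]\chi_i$.

### B.1 Proof of Theorem 1

The target at $s_1$ is the constant $\gamma V^{(t)}(s_1)$, which both algorithms fit exactly. Subtract this constant from the target at $s_2$ and put $z=\gamma D_t$. In the order $11,10,01,00$, the result is $y=(1+z,z,z,0)$. Its additive fit $g$ satisfies

$$
y-g=\tfrac{1-z}{4}\chi_1\chi_2,\qquad g(11)=\tfrac{3+5z}{4}.
$$

(a) Let $z\ge1$. Then $y$ and $g$ are increasing, so $g\in C_L^2$ by Lemma 1. Lemma 3 gives $\langle\chi_1\chi_2,f\rangle\ge0$ for all $f\in C_L^2$, with equality at $g$. Thus $g=\Pi y$ by (1). By Lemma 2 every fit is additive, and so equals $g$.

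A convex activation has a point of positive derivative. Rescaling around that point approximates the identity with one unit per layer. So $g$ belongs to the class of every width and is the unique fit there too.

(b) Let $z\ge0$ and $f=\Pi y$. Since $\pm1$ and $\chi_i$ lie in the cone, (1) gives $\mathbb Ef=\mathbb Ey$ and $\mathbb E[f\chi_i]\ge\mathbb E[y\chi_i]$. Also $\mathbb E[f\chi_1\chi_2]\ge0$. The value $f(11)$ is the sum of these four coefficients of $f$, so $f(11)\ge g(11)$. By Lemma 2, $D_{t+1}\ge D_t+3/4$.

If $z<0$, then (2) gives $D_{t+1}\ge(1+3z)/4\ge D_t+1/4$. Hence $D_t\to\infty$, while $V^{(t)}(s_1)\to0$. ∎

### B.2 Proof of Theorem 2

For these activations, $\sigma(\lambda z)/\lambda\to z_+=\max(z,0)$ as $\lambda\to\infty$. So $(|x|-j)_+\in C_L^n$ for every $j$. If $\rho$ is symmetric, uniqueness of the projection makes $\Pi\rho$ symmetric. By Lemma 3, a symmetric member $f$ of the cone is a convex sequence $f_0,\dots,f_n$ indexed by $|x|$.

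(a) Let $\rho=\mathbb I[|x|\ge2]$ and

$$
g=\tfrac18|x|+\tfrac12(|x|-1)_+=\big(0,\tfrac18,\tfrac34,\tfrac{11}8\big).
$$

For symmetric $f\in C_L^3$, we have $\langle\rho-g,f\rangle=-\frac38(f_1-2f_2+f_3)\le0$, with equality at $g$. Averaging over permutations extends this to all $f\in C_L^3$. So $\Pi\rho=g$, and Proposition 2(a) applies when $\gamma\ge8/11$.

The additive fit at $x$ gives weights $\frac12,\frac14,0,-\frac14$ to each target entry at Hamming distance $0,1,2,3$ from $x$. It is therefore at most $\frac54\max y-\frac14\min y$. By (2), the values $V^{(t)}$ of FQI-LVF are bounded below. Hence $\max V^{(t+1)}\le\frac54\gamma\max V^{(t)}+O(1)$, which gives boundedness for $\gamma<4/5$.

(b) Let $k=9m$, $\rho=\mathbb I[|x|\ge k]$, $f=\Pi\rho$ and $w_j=\binom nj$. Then $w_{j+1}/w_j\le1/9$ for $j\ge k-1$. Comparison with $(|x|-k+1)_+$ gives

$$
\|\rho-f\|^2\le w_k\sum_{i\ge1}i^29^{-i}=\tfrac{45}{256}w_k<0.42^2\,w_k .
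$$

Thus $f_k\ge0.58$ and $f_{k-1}\le0.14$. By convexity, $f_n\ge0.58+0.44(m-1)>(n+1)/25$, and Proposition 2(a) applies.

By the Cauchy–Schwarz and Bessel inequalities, the additive fit is a linear map of sup-norm at most $\sqrt{n+1}$. So FQI-LVF is a contraction when $\gamma\sqrt{n+1}<1$. ∎

### B.3 Proof of Theorem 3

A *threshold function* is $\mathbb I[w\cdot x\ge\theta]$ with $w\ge0$. Let $\Theta^n$ be the cone generated by these functions and all constants. It is finitely generated, hence closed. Decomposing a unit into its level sets shows that

$$
C_1^n\subset\Theta^n\quad\text{for every activation.} \tag{3}
$$

For bounded $\sigma$, each threshold function is a limit of single rescaled units, so equality holds.

(a) Up to permutation, the nonconstant increasing Boolean functions of at most three variables are conjunctions, disjunctions, majority, $x_1(x_2\vee x_3)$ and $x_1\vee x_2x_3$. All are threshold functions. Decomposition into level sets gives $\mathcal F_{\sigma,1}=\mathcal F^{\text{mon}}$, and Proposition 1 applies.

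(b) Put $u=x_1+x_2$ and $v=x_3+x_4$. Define $g$ from eight threshold functions:

$$
\begin{aligned}
44g={}&-7+9\big(x_1x_2+x_3x_4+\mathbb I[2u+v\ge4]+\mathbb I[u+2v\ge4]\big)\\
&+6\big((x_1\vee x_3x_4)+(x_2\vee x_3x_4)+(x_3\vee x_1x_2)+(x_4\vee x_1x_2)\big).
\end{aligned}
$$

Identify $x$ with its support. Call $\{1,2\}$ and $\{3,4\}$ *matched* pairs and the other four pairs *cross* pairs.

| Support | empty | singleton | matched | cross | triple | full |
|---|---|---|---|---|---|---|
| Number of points | 1 | 4 | 2 | 4 | 4 | 1 |
| $44g$ | −7 | −1 | 35 | 5 | 44 | 53 |
| $e=44(\rho-g)$ | 7 | 1 | 9 | −5 | 0 | −9 |

The table gives $\langle e,1\rangle=\langle e,g\rangle=0$. Let $T$ be a nonconstant threshold function accepting $b$ singletons, $c$ matched pairs and $d$ cross pairs. Then

$$
\langle e,T\rangle=b+9c-5d-9 .
$$

Each singleton lies in two cross pairs and each cross pair contains two singletons, so $b\le d$. This gives $\langle e,T\rangle\le0$ if $c\le1$ or $d\ge3$.

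Otherwise $c=2$ and $d\le2$. The total weight is then at least $2\theta$, so $T$ accepts one of any two complementary pairs, and $d=2$. Two accepted singletons would force three accepted cross pairs, so $b\le1$. Again $\langle e,T\rangle\le0$.

By (1), $\Pi\rho=g$, whose maximum is $53/44$. Proposition 2(a) completes the proof. ∎

## C Omitted Proofs for Theorem 4

Proposition 1 gives $2\Rightarrow1$. Section C.1 proves $3\Rightarrow2$. Sections C.2 and C.3 prove that condition 3 follows from

$$
C_L^n\text{ is closed under truncation for every }n. \tag{$\mathrm T_L$}
$$

If condition 3 fails, Proposition 2 therefore supplies a divergent survival task. This gives $1\Rightarrow3$ and the last assertion of the theorem.

Write $\tilde\sigma(z)=-\sigma(-z)$. This reflection exchanges the two directions of flattening.

### C.1 Flattening Implies Universality

A *rescaling* of $\sigma$ is a function $c_0+c_1\sigma(b+wz)$ with $c_1,w>0$. In the next lemma it is essential that $\eta$ does not depend on $M$.

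**Lemma 4.** *Suppose $\sigma$ flattens rightward. For each $\varepsilon\in(0,1)$ there is $\eta\in(0,1)$ such that, for every $M\ge1$, some rescaling $\varphi$ satisfies*

$$
\varphi(0)=0,\qquad\varphi(\eta)\le\varepsilon,\qquad\varphi(1)\ge1-\varepsilon,\qquad\varphi(M)\le1 .
$$

*Proof.* We first show that for every integer $m\ge1$ and every $\delta>0$ there are $z$ and $\Delta>0$ with

$$
\sigma(z+m\Delta)-\sigma(z)<\delta\big(\sigma(z)-\sigma(z-\Delta)\big). \tag{4}
$$

Suppose not. For any $z$ and $\Delta$, the numbers $I_j=\sigma(z+m\Delta)-\sigma(z-j\Delta)$ then satisfy $I_{j+1}-I_j\le I_j/\delta$. Hence

$$
\sigma(z)-\sigma(z-m\Delta)\le I_m\le(1+1/\delta)^m\big(\sigma(z+m\Delta)-\sigma(z)\big)
$$

for all $z$ and $\Delta$, which contradicts flattening.

Put $\theta=1-\varepsilon$, choose an integer $K\ge1$ with $\theta^K\le\varepsilon$, and set $\eta=2^{-K}$. Given $M$, apply (4) with $m=\lceil2M\rceil$ and $\delta=\theta^K$. Define

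$$
G(v)=\sigma(z+m\Delta)-\sigma\big(z+(v-2)\Delta\big).
$$

This function is continuous and nonincreasing, with $G(m+2)=0$ and $0\le G(2)<\theta^KG(1)$.

Let $v_j$ be the least $v\ge0$ with $G(v)=\theta^jG(0)$, and let $d_j=v_{j+1}-v_j>0$. Since $G(1)>0$, there is a last index $J$ with $v_J\le1$. We have $G(v_{J+K})\ge\theta^KG(1)>G(2)$, so $v_{J+K}<2$.

Choose $k\in\{0,\dots,J\}$ maximizing $2^{-k}d_k$. Then $d_j\le2^{j-k}d_k$ for $j\le J$, and summing gives $1<v_{J+1}<2^{J+1-k}d_k$. For $J<j<J+K$ we have $d_j<1$, so $d_j\le2^{j-k}d_k$ holds there as well. Therefore $\lambda=v_{k+K}-v_k$ satisfies $\lambda\le2^Kd_k$ and $\lambda<2$.

Take $\varphi(v)=1-G(v_k+\lambda v)/G(v_k)$. Then $\varphi(0)=0$ and $\varphi(1)=1-\theta^K$. The other two bounds follow from $v_k+\lambda\eta\le v_{k+1}$ and $v_k+\lambda M\le m+2$. ∎

*Proof of $3\Rightarrow2$.* By Lemma 1 it suffices to treat $L=2$. Let $f\in\mathcal F^{\text{mon}}$, and label each agent's actions $0,\dots,m-1$ so that $f$ is increasing. Then $f$ is a constant plus a positive combination of indicators of upper sets. It suffices to approximate all these indicators using common utilities.

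For $\mathbf b\in\mathbf A$, let $o_{\mathbf b}(\mathbf a)=\mathbb I[\mathbf a\not\le\mathbf b]$. Given $\varepsilon$, take $\eta$ from Lemma 4, and put $R=n/\eta$ and $Q_i(a_i)=R^{a_i}$. The function $\sum_iR^{a_i-b_i-1}\in N_0(Q)$ lies in $[0,\eta]$ when $\mathbf a\le\mathbf b$, and in $[1,nR^m]$ otherwise. Lemma 4 with $M=nR^m$ shows that every $o_{\mathbf b}$ is within $\varepsilon$ of $N_1(Q)$.

For an upper set $U$, let $H_U=\sum_{\mathbf b\notin U}(o_{\mathbf b}-1)$. This function vanishes on $U$ and lies in $[-|\mathbf A|,-1]$ elsewhere. Given $\varepsilon'\in(0,1)$, Lemma 4 for $\tilde\sigma$ gives a function $\tilde\varphi$ such that $\psi(z)=1-\tilde\varphi(-z)$ is a rescaling of $\sigma$, with $\psi(0)=1$ and $0\le\psi\le\varepsilon'$ on $[-|\mathbf A|,-1]$. Thus $\psi(H_U)$ is within $\varepsilon'$ of $\mathbb I_U$.

Fix $\psi$, and then take $\varepsilon$ small. By continuity of $\psi$, every $\mathbb I_U$ is within $2\varepsilon'$ of $N_2(Q)$. ∎

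### C.2 A Growth Bound and a Single-Unit Lemma

The *normalization* of a nonconstant increasing function $g$ is $(g-g(\mathbf0))/(g(\mathbf1)-g(\mathbf0))$. Let $B_\ell^n$ be the compact convex set of normalized members of $C_\ell^n$, and put

$$
\beta_\ell=\min_{g\in B_\ell^2}\big(g(10)+g(01)\big)\in[0,1].
$$

Every $h\in C_\ell^2$ satisfies

$$
\beta_\ell\big(h(11)-h(00)\big)\le h(10)+h(01)-2h(00). \tag{5}
$$

**Lemma 5.** *Suppose $\sigma$ does not flatten leftward. For every $A\ge1$ there is a finite $K(A)\ge 1$ such that*

$$
\sigma(z+A\Delta)-\sigma(z)\le K(A)\big(\sigma(z+\Delta)-\sigma(z)\big)\qquad(z\in\mathbb R,\ \Delta\ge0). \tag{6}
$$

*Moreover, $\beta_\ell>0$ for every $\ell$.*

*Proof.* For some constant $c>0$, we have $\sigma(z+2\Delta)-\sigma(z+\Delta)\le c\,(\sigma(z+\Delta)-\sigma(z))$ for all $z$ and $\Delta\ge0$. Repeated doubling gives (6) with $K(A)=(1+c)^{\lceil\log_2A\rceil}$.

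We have $\beta_0=1$. Suppose $\beta_\ell>0$ and $h\in C_\ell^2$. By (5), $h(11)-h(00)$ is at most $2/\beta_\ell$ times the larger of $h(10)-h(00)$ and $h(01)-h(00)$. So $g=\sigma(h)$ satisfies

$$
g(11)-g(00)\le K(2/\beta_\ell)\big(g(10)+g(01)-2g(00)\big).
$$

This linear inequality passes to positive sums and limits. Hence $\beta_{\ell+1}\ge1/K(2/\beta_\ell)$. ∎

Let $U^n\subset B_L^n$ be the closure of the set of normalizations of nonconstant units $\sigma(h)$ with $h\in C_{L-1}^n$. A normalized network is a convex combination of normalized units, and the convex hull of $U^n$ is compact. Therefore $B_L^n=\operatorname{conv}U^n$.

**Lemma 6.** *Assume $(\mathrm T_L)$. Let $u$ be an extreme point of $B_L^d$ that takes a value in $(0,1)$. For every $M\ge2$ and disjoint blocks $X_1,\dots,X_M$ of $d$ variables,*

$$
\frac1M\sum_{j=1}^Mu(X_j)\in U^{dM}.
$$

*Proof.* Add one more block. By $(\mathrm T_L)$, the function

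$$
f=\min\Big(\frac1M\sum_{j=1}^{M+1}u(X_j),\ 1\Big)
$$

belongs to $B_L^{d(M+1)}$. Write it as a finite convex combination of members of $U^{d(M+1)}$ with positive coefficients, and let $g$ be one of them.

We use the following observation. *If a substitution turns $f$ into $c+\lambda u(X)$ with $\lambda>0$, then it turns $g$ into an affine function of $u(X)$.* Indeed, $u$ is then a convex combination, with positive coefficients, of the normalizations of those substituted summands that are nonconstant. By extremality, each of these equals $u$.

Fix $i$ and set $X_i=\mathbf0$. The truncation is now inactive, so $f=\frac1M\sum_{j\ne i}u(X_j)$. Fixing all remaining blocks except $X_j$, the observation gives

$$
g(X_j,\text{rest})=(1-u(X_j))\,g(\mathbf0,\text{rest})+u(X_j)\,g(\mathbf1,\text{rest}).
$$

Applying this to each block shows that $g=P\big((u(X_j))_{j\ne i}\big)$ for a polynomial $P$ that is affine in each variable.

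Next take distinct $j,l\ne i$, substitute $X_j=X_l=X$, and set each other block to $\mathbf0$ or $\mathbf1$, keeping $X_i=\mathbf 0$. Then $f$ becomes $c+\frac2Mu(X)$. The function $g$ becomes $c_0+c_1u(X)+c_2u(X)^2$, where $c_2$ is the corresponding mixed second difference of $P$. Since $u$ takes at least three values, the observation forces $c_2=0$. All mixed second differences vanish, so $P$ is affine:

$$
g|_{X_i=\mathbf0}=\sum_{j\ne i}\lambda_ju(X_j).
$$

Here $\lambda_j$ is the value of $g$ when $X_j=\mathbf1$ and all other blocks are $\mathbf0$, so it does not depend on $i$.

When $X_i=\mathbf0$ and all other blocks equal $\mathbf1$, we have $f=1$. All summands are at most $1$, so $g=1$ there. Thus $\sum_{j\ne i}\lambda_j=1$ for every $i$, which gives $\lambda_j=1/M$.

Finally, set $X_{M+1}=\mathbf0$ in a sequence of normalized units converging to $g$. The restrictions are again single units, and their values at $\mathbf1$ tend to $1$. Their normalizations converge to $\frac1M\sum_{j\le M}u(X_j)$. ∎

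### C.3 Closure under Truncation Implies Condition 3

Assume $(\mathrm T_L)$.

**Step 1: $\sigma$ flattens rightward.** The cone $C_L^2$ contains $x_1\vee x_2=\min(x_1+x_2,1)$. The map $g(x)\mapsto1-g(\mathbf1-x)$ carries the cones of $\sigma$ onto those of $\tilde\sigma$. So the cone of $\tilde\sigma$ contains $x_1x_2$, and its constant $\beta_L$ is zero. By Lemma 5, $\tilde\sigma$ flattens leftward, as required.

**Step 2: $L\ge2$.** Suppose $L=1$. Truncating twice and using (3), we obtain

$$
f=\min\Big(\sum_{j=1}^3(x_j\vee x_j'),\ 2\Big)\in\Theta^6 .
$$

Identify points with their supports and write $\bar g=g(\mathbf1)-g$. We claim that every $g\in\Theta^6$ satisfies

$$
\sum_j\bar g(\{x_j,x_j'\})\le\bar g(\emptyset)+\sum_{j<l}\Big(\bar g(\{x_j,x_l\})+\bar g(\{x_j',x_l'\})\Big). \tag{7}
$$

By linearity, it suffices to check a nonconstant threshold function. If it rejects both $\{x_j,x_j'\}$ and $\{x_l,x_l'\}$, then it rejects $\{x_j,x_l\}$ or $\{x_j',x_l'\}$, since the total weights agree. So if the left side equals $k$, the right side is at least $1+\binom k2\ge k$. This proves (7). For $f$, however, (7) reads $3\le2$.

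**Step 3: $\sigma$ is not concave.** Suppose it is, and take the least $L\ge1$ satisfying $(\mathrm T_L)$. By Step 2, $L\ge2$. We show that every extreme point $u$ of every $B_L^d$ lies in $C_{L-1}^d$. Then $C_L^d=C_{L-1}^d$ for all $d$, which contradicts minimality.

If $u$ is Boolean, submodularity (Lemma 3) makes it the disjunction of the variables whose singletons it accepts. By Step 1 and Lemma 4, $u\in C_1^d\subset C_{L-1}^d$.

Otherwise apply Lemma 6 with $M=2$. There are $h_k\in B_{L-1}^{2d}$ and concave functions $\varphi_k$ on $[0,1]$, with $\varphi_k(0)=0$ and $\varphi_k(1)=1$, such that

$$
\varphi_k(h_k)\to\tfrac12\big(u(X_1)+u(X_2)\big).
$$

Since $\varphi_k(z)\ge z$, both $z_k=h_k(\mathbf1,\mathbf0)$ and $h_k(\mathbf0,\mathbf1)$ have upper limit at most $1/2$. Their sum is at least $1$ by submodularity, so both tend to $1/2$. The function $e_k(z)=\varphi_k(z)-z$ is concave and nonnegative, and hence

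$$
\max_{[0,1]}e_k\le\frac{e_k(z_k)}{\min(z_k,1-z_k)}\to0 .
$$

Thus $h_k\to\frac12(u(X_1)+u(X_2))$. Setting $X_2=\mathbf0$ gives $u\in C_{L-1}^d$.

**Step 4: $\sigma$ flattens leftward.** Suppose it does not, so that Lemma 5 applies. Put $\beta=\beta_{L-1}$ and $\tau=\beta/2\in(0,\frac12]$.

We first show that $\beta_L<\beta$. Since $\sigma$ is continuous and not concave, there are $z<z'$ with

$$
\sigma\big((1-\tau)z+\tau z'\big)<(1-\tau)\sigma(z)+\tau\sigma(z').
$$

To find them, subtract a chord that lies above $\sigma$ somewhere, and take a short interval with $(1-\tau)z+\tau z'$ at the leftmost minimizer of the difference. The displayed inequality forces $\sigma(z')>\sigma(z)$.

Symmetrizing a minimizer for $\beta$ gives $h\in B_{L-1}^2$ with $h(10)=h(01)=\tau$. The normalization of $\sigma(z+(z'-z)h)$ is below $\tau$ at both points. Hence $0<\beta_L<\beta\le1$.

Choose an extreme point $u$ of $B_L^2$ with $u(10)+u(01)=\beta_L$. One of these two values lies in $(0,1)$. Choose an integer $k$ so large that

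$$
k_1=\lfloor k\,u(10)\rfloor+1,\qquad k_2=\lfloor k\,u(01)\rfloor+1
$$

satisfy $k_1+k_2<\beta k$. In particular, $k_1,k_2<k$. Put $A=\beta k/(\beta k-k_1-k_2)$. Choose an integer $m>K(A)(k+1)+1$, and let $M=m+k$.

By Lemma 6, $f=\frac1M\sum_{j\le M}u(X_j)$ is a limit of normalized units. Choose $h\in C_{L-1}^{2M}$ such that the normalization $g$ of $\sigma(h)$ differs from $f$ everywhere by less than $1/M$, and by less than half the smallest gap between distinct values of $f$. Since $\sigma$ is nondecreasing,

$$
f(x)<f(x')\ \Longrightarrow\ h(x)<h(x'). \tag{8}
$$

Let $x^{j}$ have its first $j$ blocks equal to $11$ and the others equal to $00$. Then $f(x^j)=j/M$. The sequence $H(j)=h(x^j)-h(\mathbf0)$ is nonnegative and nondecreasing.

For $0\le j<m$, set the first $j$ blocks to $11$, identify the next $k$ blocks with one block $X$, and set the rest to $00$. This turns $h$ into a member of $C_{L-1}^2$, with values $h(x^j)$ at $00$ and $h(x^{j+k})$ at $11$. By (8), its values at $10$ and $01$ are below $h(x^{j+k_1})$ and $h(x^{j+k_2})$. So (5) gives

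$$
\beta\big(H(j+k)-H(j)\big)\le\big(H(j+k_1)-H(j)\big)+\big(H(j+k_2)-H(j)\big).
$$

Sum over $0\le j<m$, using the identity

$$
\sum_{j=0}^{m-1}\big(H(j+l)-H(j)\big)=\sum_{i=0}^{l-1}\big(H(m+i)-H(i)\big).
$$

Let $\bar H$ be the average of $H(m),\dots,H(m+k-1)$. The summed left side is at least $\beta k(\bar H-H(k))$. The summed right side is at most $(k_1+k_2)\bar H$, because $H$ is nonnegative and nondecreasing. Therefore

$$
H(m)\le\bar H\le A\,H(k).
$$

Applying (6) with $z=h(\mathbf0)$ and $\Delta=H(k)$ gives $g(x^m)\le K(A)\,g(x^k)$. Since $g$ is within $1/M$ of $f$, this yields $m-1\le K(A)(k+1)$, contrary to the choice of $m$.

Steps 1, 2 and 4 establish condition 3, which completes the proof of Theorem 4. ∎
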